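\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newcommand{\KS}{\mathrm{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\mm}{\mathfrak{m}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{One dimension for all entropy inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shen translated linear inequalities for entropies into statements about splitting sets, with packing dimension in the hypothesis and Hausdorff dimension in the conclusion. We ask whether one dimension can play both roles. We find all solutions among the finitely stable dimensions that lie between the Hausdorff and packing dimensions on all subsets of Euclidean spaces: they are obtained by putting a generalized limit into the point-to-set principle. Within this class, two Shannon inequalities (for tuples of any length) already imply all the other entropy inequalities, countable stability and an exact product formula. The parts of a compact set cannot always be chosen Borel, and the existence of a solution for which they can always be chosen universally measurable is independent of ZFC.
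\end{abstract}

\section{Introduction}

\subsection*{Splitting statements}

A linear inequality for the entropies of the sub-tuples $\xi_I$ of a tuple $\langle\xi_1,\ldots,\xi_m\rangle$ can be written as
\begin{equation}\label{ineq}
\sum_{I\in\mathcal I}\lambda_I H(\xi_I)\le\sum_{J\in\mathcal J}\mu_J H(\xi_J),
\end{equation}
where $\mathcal I\ne\varnothing$ and $\mathcal J$ are disjoint families of nonempty subsets of $\{1,\ldots,m\}$ and the coefficients are positive. It is \emph{valid} if it holds for all random variables with finite ranges. Zhang and Yeung~\cite{zy} discovered that some valid inequalities do not follow from those of Shannon.

Write $S_I$ for the projection of a set $S\subset\RR^m$ onto the coordinates in $I$. Given two notions of dimension $L$ and $R$, we associate with~\eqref{ineq} the following \emph{splitting statement}:
\begin{quote}
whenever $S\subset\RR^m$ and numbers $a_I\ge0$ satisfy $\sum_{J}\mu_J R(S_J)\le\sum_{I}\lambda_I a_I$, one can write $S=\bigcup_{I\in\mathcal I}S^I$ so that $L(S^I_I)\le a_I$ for all $I\in\mathcal I$.
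\end{quote}
Shen~\cite[Theorems 1 and 2]{shen} proved that for $L=\dim_H$ (Hausdorff dimension) and $R=\dim_p$ (packing dimension) this statement is true if and only if~\eqref{ineq} is valid.

\subsection*{One dimension instead of two}

The inequality~\eqref{ineq} involves one kind of entropy, but its translation involves two kinds of dimension. Is there a dimension that can be used on both sides? If so, what are all such dimensions?

By a \emph{dimension} we mean a real function $D$, defined on all subsets of all spaces $\RR^d$, such that
\[
\dim_H A\le D(A)\le\dim_p A
\qquad\text{and}\qquad
D(A\cup B)=\max(D(A),D(B))
\]
for all $A,B\subset\RR^d$. The second condition is \emph{finite stability}; it includes monotonicity. The empty set has dimension $0$. We say that $D$ \emph{obeys}~\eqref{ineq} if the splitting statement holds with $L=R=D$. We call $D$ a \emph{Shannon dimension} if it has the following two properties.
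\begin{itemize}
\item[(S1)] $D(A\times B)\le D(A)+D(B)$ for all $A$ and $B$.
\item[(S2)] If $S\subset\RR^{d_1}\times\RR^{d_2}\times\RR^{d_3}$ and $D(S_{12})+D(S_{13})\le a+b$ with $a,b\ge0$, then $S=S'\cup S''$ for some sets with $D(S'_1)\le a$ and $D(S'')\le b$.
\end{itemize}
In (S2) the numbers $d_1,d_2,d_3\ge1$ are arbitrary, and the subscripts refer to the three factors. Both properties hold if $D$ obeys Shannon's inequalities
\[
H(\xi,\eta)\le H(\xi)+H(\eta),\qquad
H(\xi)+H(\xi,\eta,\zeta)\le H(\xi,\eta)+H(\xi,\zeta)
\]
for tuples $\xi,\eta,\zeta$ of any length.

Neither $\dim_H$ nor $\dim_p$ is a Shannon dimension (Section~\ref{sec:examples}). In Section~\ref{sec:general} we construct, for every generalized limit $\varphi$, a dimension $\dim_\varphi$ that obeys exactly the valid inequalities. It is countably stable, does not grow under Lipschitz maps, and is additive on products of arbitrary nonempty sets.

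Our main result is the converse (Section~\ref{sec:converse}): \emph{every Shannon dimension is one of the $\dim_\varphi$.} So the conditions above, which do not mention computability, force a formula for $D$ in terms of Kolmogorov complexity. They also force all the non-Shannon inequalities.

In Section~\ref{sec:measurable} we find what these dimensions need from set theory. Their existence cannot be proved from ZF and dependent choice. One that splits compact sets into universally measurable parts exists if and only if a medial limit exists.

\subsection*{Earlier work}

The pair $\dim_H,\dim_p$ already appears in Tricot's product inequalities~\cite{tricot}. Fraser~\cite{fraser} proved Brascamp--Lieb inequalities with the same dimension (upper box, packing or Assouad) on both sides. These have a single term on the left and need no splitting. Van Frankenhuijsen and Williams~\cite{fw} used an ultrafilter limit to make box dimension additive on products; the same device underlies Hrushovski's coarse pseudofinite dimension~\cite{hrushovski}. The dimension of~\cite{fw} equals $1$ on $\mathbb Q\cap[0,1]$, so it is neither countably stable nor bounded by $\dim_p$.

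Balka and Keleti~\cite{bk1,bk2} studied what a list of axioms says about a dimension. They showed that the usual axioms (monotonicity under inclusions and Lipschitz maps, countable stability, and the correct values on self-similar sets) place it between $\dim_H$ and $\dim_p$ on compact sets. This motivates the bounds in our definition, which we impose on all sets.

Our proofs borrow several ideas. The splitting in Theorem~\ref{direct} is Shen's, with a different limit, and the product formula is proved as in N.~Lutz's work~\cite{nlutz}. Bishop and Peres~\cite{bp} and Xiao~\cite{xiao} tested a set by multiplying it by a set that is large at the complementary scales; we do so in step~3 of the proof of Theorem~\ref{converse}. Step~2 of that proof repeats a fibre product, much as Zhang and Yeung~\cite{zy} copy a random variable.

\subsection*{Complexity and the point-to-set principle}

For $x\in\RR^d$ and an oracle $X$, let $\KS^X_x(n)$ be the Kolmogorov complexity, relative to $X$, of the dyadic cube of side $2^{-n}$ containing $x$. The cube is encoded by $n$ and $\lfloor 2^nx\rfloor$. The empty oracle is omitted, and a point used as an oracle supplies its binary digits. For functions on $\NN=\{0,1,\ldots\}$ we write $f\lesssim g$ if $f(n)\le g(n)+o(n)$, and $f\approx g$ if $f\lesssim g\lesssim f$. Expressions such as $dn-f$ and $f/n$ denote functions of~$n$.

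We use the following known facts; see~\cite{suv} for the first three.
\begin{itemize}
\item We have $\KS^X_x\lesssim dn$, and $\KS^Y_x\lesssim\KS^X_x$ if $Y$ computes $X$. Countably many oracles can be joined into one that computes each of them.
\item The Kolmogorov--Levin formula gives
\begin{equation}\label{chain}
\KS^X_x+\KS^{X,x}_y\lesssim\KS^X_{\langle x,y\rangle}\lesssim\KS^X_x+\KS^X_y.
\end{equation}
\item By Romashchenko's theorem~\cite{hrsv}, if~\eqref{ineq} is valid, then for all $X$ and all $x\in\RR^m$
\begin{equation}\label{romash}
\sum_{I\in\mathcal I}\lambda_I\KS^X_{x_I}\lesssim\sum_{J\in\mathcal J}\mu_J\KS^X_{x_J}.
\end{equation}
\item By the point-to-set principle of J.~Lutz and N.~Lutz~\cite{lutz}, every $A\subset\RR^d$ satisfies
\begin{equation}\label{pts}
\begin{aligned}
\dim_H A&=\min_X\,\sup_{x\in A}\,\liminf_{n\to\infty}\KS^X_x(n)/n,\\
\dim_p A&=\min_X\,\sup_{x\in A}\,\limsup_{n\to\infty}\KS^X_x(n)/n.
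\end{aligned}
\end{equation}
\end{itemize}
The supremum of an empty family of non-negative numbers is taken to be $0$.

\section{Sets with prescribed complexity: examples}\label{sec:examples}

\subsection*{Profiles and large sets}

Let $d$ be a positive integer. A \emph{$d$-profile} is a function $f\colon\NN\to\RR$ with $f(0)=0$ and $0\le f(n+1)-f(n)\le d$. A \emph{profile} is a $d$-profile for some $d$. Note that $dn-f$ is a $d$-profile whenever $f$ is. A set $A$ is \emph{$f$-large} if for every oracle $X$ it contains a point $x$ with $\KS^X_x\gtrsim f$.

\begin{lemma}\label{large}
Let $f$ and $g$ be profiles.
\begin{itemize}
\item[\textup{(a)}] If $A'\cup A''$ is $f$-large, then $A'$ or $A''$ is $f$-large.
\item[\textup{(b)}] If $A$ is $f$-large and $B$ is $g$-large, then $A\times B$ is $(f+g)$-large.
\item[\textup{(c)}] If $A$ is $f$-large, then $\dim_HA\ge\liminf f/n$ and $\dim_pA\ge\limsup f/n$.
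\end{itemize}
\end{lemma}

\begin{proof}
If two oracles show that $A'$ and $A''$ are not $f$-large, their join shows the same for the union. For (b), given $X$, take $x\in A$ with $\KS^X_x\gtrsim f$, then $y\in B$ with $\KS^{X,x}_y\gtrsim g$, and use~\eqref{chain}. Part (c) follows from~\eqref{pts}.
\end{proof}

\begin{lemma}\label{profiles}
\textup{(a)} For every $x\in\RR^d$ and every $X$ there is a $d$-profile $f\approx\KS^X_x$.

\textup{(b)} For every $d$-profile $f$ there is an $f$-large set $E_f\subset\RR^d$ such that $\KS_y\lesssim f$ for all $y\in E_f$.
\end{lemma}

It will be important that the upper bound in (b) needs no oracle, even if $f$ is not computable.

\begin{proof}
(a) A dyadic cube determines the larger cubes containing it, and $d$ bits per level suffice to specify a smaller cube inside it. Hence
\[
\KS^X_x(n)\le\KS^X_x(i)+d\max(n-i,0)+O(\log(n+2))
\]
uniformly in $i$. So the function $g(n)=\min_i\bigl(\KS^X_x(i)+d\max(n-i,0)\bigr)$ satisfies $g\approx\KS^X_x$. It is a minimum of functions with increments in $[0,d]$, and therefore $g-g(0)$ is a $d$-profile.

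(b) Group the positions in a binary fraction into blocks: block $j\ge0$ consists of the $2j+1$ positions $j^2+1,\ldots,(j+1)^2$. Put
\begin{equation}\label{ell}
\ell_j=\min\left(2j,\left\lfloor\frac{f((j+1)^2)-f(j^2)}{d}\right\rfloor\right).
\end{equation}
Let $E_f\subset[0,1)^d$ consist of the points each of whose coordinates has arbitrary (\emph{free}) digits in the first $\ell_j$ positions of block $j$, for every $j$, and zeros elsewhere. Every block ends with a zero, so the expansions are unambiguous.

The total number $F(n)$ of free digits in the first $n$ positions of the $d$ coordinates is $f(n)+O(\sqrt n)$. The numbers $\ell_j$ relevant to these positions can be listed using $O(\sqrt n\log n)$ bits. This gives $\KS_y\lesssim f$ on $E_f$.

Now fix $X$ and choose the free digits of $y$ by independent tosses of a fair coin. The cube of side $2^{-n}$ containing $y$ is uniformly distributed over $2^{F(n)}$ cubes, so the event $\KS^X_y(n)<F(n)-2\log_2n$ has probability $O(1/n^2)$. By the Borel--Cantelli lemma, $\KS^X_y\gtrsim f$ almost surely.
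\end{proof}

For $t\subset\NN$, let $f_t(n)$ be the number of positions among $1,\ldots,n$ that belong to blocks with indices in $t$. This is a $1$-profile. It is additive in $t$ for disjoint sets, $f_{\NN}=n$, and a finite change in $t$ changes $f_t$ by $O(1)$.

\subsection*{Example 1: the classical dimensions}

Let $f$ be a $d$-profile and let $g=dn-f$. Consider
\begin{equation}\label{triple}
S=E_f\times E_g\times E_g\subset\RR^d\times\RR^d\times\RR^d.
\end{equation}
Both $S_{12}$ and $S_{13}$ have packing dimension at most $d$. On the other hand, for every splitting $S=S'\cup S''$,
\begin{equation}\label{alternative}
S'_1\text{ is $f$-large}\qquad\text{or}\qquad S''\text{ is $(2dn-f)$-large.}
\end{equation}
Indeed, by Lemma~\ref{large} one of the parts is $(f+2g)$-large, and $f+2g=2dn-f$. If this part is $S'$, then $S'_1$ is $f$-large, because $\KS^X_{\langle x,y,z\rangle}\lesssim\KS^X_x+2g$ on $S$.

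Take $d=1$ and $f=f_t$, where $t$ and its complement consist of rapidly growing intervals, so that $\liminf f/n=0$ and $\limsup f/n=1$. Then~\eqref{alternative} gives $\dim_pS'_1\ge1$ or $\dim_pS''\ge2$. So packing dimension violates (S2) with $a=1/2$ and $b=3/2$. Hausdorff dimension violates (S1): it vanishes on $E_f$ and $E_g$, while their product is $n$-large.

\subsection*{Example 2: Borel parts}

Now we combine all $1$-profiles into one set. For a sequence $\ell$ of integers with $0\le\ell_j\le2j$, let $Z_\ell$ consist of the triples $\langle x,y,z\rangle\in[0,1)^3$ such that, in each block $j$, the number $x$ may have ones only in the first $\ell_j$ positions, while $y$ and $z$ may have ones only in the next $2j-\ell_j$ positions. Put
\[
Z=\bigcup_\ell Z_\ell.
\]
This set is compact, being a continuous image of a product of finite sets. Listing the numbers $\ell_j$ and the free digits, we get $\KS_{\langle x,y\rangle}\lesssim n$ and $\KS_{\langle x,z\rangle}\lesssim n$ on $Z$. Thus
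\begin{equation}\label{zproj}
\dim_pZ_{12}\le1,\qquad\dim_pZ_{13}\le1.
\end{equation}

For a $1$-profile $f$, define $\ell$ by~\eqref{ell} with $d=1$, and let $\nu_f$ be the measure on $Z_\ell$ given by coin tossing for the free digits. By the counting argument of Lemma~\ref{profiles}, for every $X$ we have $\KS^X_x\gtrsim f$ and $\KS^X_{\langle x,y,z\rangle}\gtrsim2n-f$ for $\nu_f$-almost all triples. So for every $W\subset Z$, measurable or not,
\begin{equation}\label{notnull}
W\text{ is not $\nu_f$-null}\ \Longrightarrow\ W_1\text{ is $f$-large and $W$ is $(2n-f)$-large.}
\end{equation}

Shen's proof splits $Z$ into parts with $\dim_HZ'_1\le1/2$ and $\dim_HZ''\le3/2$. These parts are Borel, since they are defined by conditions on lower limits of Borel functions. However, Borel parts cannot both remain small when we take Cartesian powers.

\begin{proposition}\label{borel}
If $Z=Z'\cup Z''$ with Borel $Z'$ and $Z''$, then either $\dim_H((Z'_1)^k)\ge k-1$ for all $k\ge2$, or $\dim_H((Z'')^k)\ge2k-1$ for all $k\ge2$.
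\end{proposition}

\begin{proof}
Identify subsets of $\NN$ with points of $2^{\NN}$. We use a standard observation:
\begin{itemize}
\item[$(*)$] if $G\subset2^{\NN}$ is comeager and $k\ge2$, then $\NN$ has a partition $t_1,\ldots,t_k$ such that all $t_i$ and all their complements belong to $G$.
\end{itemize}
Indeed, the maps $\chi\mapsto\chi^{-1}(i)$ and $\chi\mapsto\NN\setminus\chi^{-1}(i)$ from $\{1,\ldots,k\}^{\NN}$ to $2^{\NN}$ are continuous and open. So the $2k$ preimages of $G$ are comeager and have a common point.

A random point with distribution $\nu_{f_t}$ is a continuous function of $t$ and the coin tosses. Hence the sets $\{t:\nu_{f_t}(Z')>0\}$ and $\{t:\nu_{f_t}(Z'')>0\}$ are Borel. They cover $2^{\NN}$, so one of them is comeager in some cylinder, and the finite modifications of its elements form a comeager set $G$. By~\eqref{notnull}, either $Z'_1$ is $f_t$-large for all $t\in G$, or $Z''$ is $(2n-f_t)$-large for all $t\in G$.

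Take a partition from $(*)$, so that $\sum_if_{t_i}=n$, and apply Lemma~\ref{large}. In the first case the complements of the $t_i$ show that $(Z'_1)^k$ is $(k-1)n$-large. In the second case the sets $t_i$ show that $(Z'')^k$ is $(2k-1)n$-large.
\end{proof}

Every dimension with property (S1) satisfies
\begin{equation}\label{powers}
\dim_H(A^k)\le kD(A).
\end{equation}
For such a dimension every Borel splitting of $Z$ therefore has $D(Z'_1)\ge1$ or $D(Z'')\ge2$. In view of~\eqref{zproj}, a positive answer to our question has to use non-Borel parts.

\section{Dimensions from generalized limits}\label{sec:general}

A \emph{generalized limit} is a linear functional $\varphi$ on bounded real sequences such that $\liminf u\le\varphi(u)\le\limsup u$ for all $u$. Limits along non-principal ultrafilters and their convex combinations are examples. For a function $f(n)=O(n)$ we abbreviate $\varphi(f/n)$ to $\varphi[f]$. Then $f\lesssim g$ implies $\varphi[f]\le\varphi[g]$. Define
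\[
\dim_\varphi A=\min_X\,\sup_{x\in A}\,\varphi[\KS^X_x].
\]
The minimum is attained by the join of a minimizing sequence of oracles. We call an oracle attaining it \emph{optimal} for $A$; every stronger oracle is then optimal too.

\begin{theorem}\label{direct}
For every generalized limit $\varphi$, the function $\dim_\varphi$ is a Shannon dimension. Moreover:
\begin{itemize}
\item[\textup{(a)}] $\dim_\varphi\bigcup_iA_i=\sup_i\dim_\varphi A_i$ for countable unions;
\item[\textup{(b)}] $\dim_\varphi h(A)\le\dim_\varphi A$ for every Lipschitz map $h\colon A\to\RR^e$;
\item[\textup{(c)}] $\dim_\varphi(A\times B)=\dim_\varphi A+\dim_\varphi B$ for all nonempty $A$ and $B$;
\item[\textup{(d)}] $\dim_\varphi$ obeys an inequality~\eqref{ineq} if and only if this inequality is valid.
\end{itemize}
\end{theorem}

\begin{proof}
By~\eqref{pts} we have $\dim_H\le\dim_\varphi\le\dim_p$. Monotonicity is clear, and joining optimal oracles for the sets $A_i$ gives (a). So $\dim_\varphi$ is a dimension. Properties (S1) and (S2) will follow from (c) and (d).

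(b) Let the oracle $Y$ tell, for dyadic cubes $Q$ and $Q'$ of equal side, whether $h(A\cap Q)$ meets $Q'$. For each $Q$ the number of such $Q'$ is bounded by a constant. Hence $\KS^{X,Y}_{h(x)}\lesssim\KS^X_x$ for all $x\in A$ and all $X$.

(c) For the upper bound, use an oracle optimal for both factors and the right half of~\eqref{chain}. For the lower bound, let $X$ be optimal for $A\times B$ and let $\varepsilon>0$. Choose $x\in A$ with $\varphi[\KS^X_x]>\dim_\varphi A-\varepsilon$, and then $y\in B$ with $\varphi[\KS^{X,x}_y]>\dim_\varphi B-\varepsilon$. Apply $\varphi$ to the left half of~\eqref{chain}.

(d) Suppose that~\eqref{ineq} is valid and $\sum_J\mu_J\dim_\varphi S_J\le\sum_I\lambda_Ia_I$. Let $X$ be optimal for all $S_J$. Since $\varphi$ is linear, \eqref{romash} gives
\[
\sum_I\lambda_I\varphi[\KS^X_{x_I}]\le\sum_J\mu_J\varphi[\KS^X_{x_J}]\le\sum_I\lambda_Ia_I
\]
for every $x\in S$. So the sets
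\begin{equation}\label{parts}
S^I=\{x\in S:\varphi[\KS^X_{x_I}]\le a_I\}
\end{equation}
cover $S$, and $\dim_\varphi S^I_I\le a_I$.

Conversely, the splitting statement for $L=R=\dim_\varphi$ implies the one for $L=\dim_H$ and $R=\dim_p$. By~\cite[Theorem 2]{shen}, the latter holds only for valid inequalities.
\end{proof}

Together with~\eqref{powers}, this strengthens Shen's theorem in terms of the classical dimensions alone.

\begin{corollary}\label{classical}
If~\eqref{ineq} is valid, $S\subset\RR^m$, $a_I\ge0$ and $\sum_J\mu_J\dim_pS_J\le\sum_I\lambda_Ia_I$, then there is a splitting $S=\bigcup_IS^I$ with $\dim_H((S^I_I)^k)\le ka_I$ for all $I\in\mathcal I$ and all $k\ge1$.
\end{corollary}

\section{The converse}\label{sec:converse}

\begin{theorem}\label{converse}
Every Shannon dimension equals $\dim_\varphi$, on all subsets of all $\RR^d$, for some generalized limit $\varphi$. Two generalized limits $\varphi,\psi$ give the same dimension if and only if $\varphi[f]=\psi[f]$ for all profiles $f$.
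\end{theorem}

\begin{proof}
The second claim follows from Lemma~\ref{profiles}: part (a) shows that $\dim_\varphi$ depends only on the numbers $\varphi[f]$, and part (b) gives $\dim_\varphi E_f=\varphi[f]$.

Let $D$ be a Shannon dimension. We first recover $\varphi$ from $D$, and then compare $D$ with $\dim_\varphi$ in both directions.

\textbf{1}. For a profile $f$ put
\[
\Phi(f)=\inf\{D(A): A\text{ is $f$-large}\},
\]
where $A$ may lie in any Euclidean space. Clearly $f\lesssim g$ implies $\Phi(f)\le\Phi(g)$. By Lemma~\ref{large}(c) and the bound $D(E_f)\le\dim_pE_f$,
\[
\liminf f/n\le\Phi(f)\le\limsup f/n.
\]
In particular, $\Phi(rn)=r$ for $r\ge0$. Lemma~\ref{large}(b) and (S1) show that $\Phi$ is subadditive. We claim that for every $d$-profile $f$
\begin{equation}\label{complement}
\Phi(f)+\Phi(2dn-f)=2d.
\end{equation}
By subadditivity the sum is at least $2d$. Suppose it is larger. Each term is at most $2d$, so both are positive, and we can choose $a,b\ge0$ with
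\[
a<\Phi(f),\qquad b<\Phi(2dn-f),\qquad a+b=2d.
\]
Apply (S2) with these numbers to the set~\eqref{triple}. We get a splitting in which $S'_1$ is not $f$-large and $S''$ is not $(2dn-f)$-large. This contradicts~\eqref{alternative} and proves~\eqref{complement}.

If $f$ and $g$ are $d$-profiles, then $f+g$ is a $2d$-profile, so~\eqref{complement} and subadditivity give
\begin{align*}
\Phi(f+g)&=4d-\Phi\bigl((2dn-f)+(2dn-g)\bigr)\\
&\ge4d-\Phi(2dn-f)-\Phi(2dn-g)=\Phi(f)+\Phi(g).
\end{align*}
Thus $\Phi$ is additive. It follows that $\Phi(rf)=r\Phi(f)$ for rational $r\ge0$, and by monotonicity for real $r\ge0$.

Let $V$ be the vector space of sequences $(f-g)/n$, where $f$ and $g$ are profiles. The formula $\varphi((f-g)/n)=\Phi(f)-\Phi(g)$ gives a well-defined linear functional on $V$. Let $r=\limsup(f-g)/n$ and write $r=r_1-r_2$ with $r_1,r_2\ge0$. Then $f+r_2n\lesssim g+r_1n$, so $\Phi(f)-\Phi(g)\le r$. By the Hahn--Banach theorem, $\varphi$ extends to a linear functional on all bounded sequences that is still bounded above by $\limsup$. Applying this bound to $u$ and $-u$, we see that $\varphi$ is a generalized limit. By construction,
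\begin{equation}\label{lower}
D(A)\ge\varphi[f]\quad\text{for every $f$-large set $A$.}
\end{equation}

\textbf{2}. We show that $D(A)\le\dim_\varphi A$ for every $A\subset\RR^d$. The points of $A$ may have uncountably many different profiles, and we know only that $D$ is finitely stable. To handle all the profiles at once, we attach to each point a fibre with the complementary profile and apply (S2) repeatedly.

Let $s=\dim_\varphi A$ and let $X$ be optimal for $A$. We may assume that $s<d$. Fix any $a$ with $s<a<d$. For $x\in A$, Lemma~\ref{profiles} provides a $d$-profile $g_x\approx dn-\KS^X_x$ and a set $E_{g_x}\subset\RR^d$. Note that $\varphi[g_x]\ge d-s$. For $B\subset A$ and $k\ge1$ put
\[
T_k(B)=\{\langle x,y_1,\ldots,y_k\rangle: x\in B,\ y_1,\ldots,y_k\in E_{g_x}\}.
\]
On $T_1(A)$ we have $\KS^X_{\langle x,y\rangle}\lesssim\KS^X_x+g_x\approx dn$. Therefore $D(T_1(A))\le\dim_pT_1(A)\le d$.

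We construct sets $A=A_1\supset A_2\supset\ldots$ such that
\begin{equation}\label{induction}
D(A\setminus A_k)\le a\qquad\text{and}\qquad D(T_k(A_k))\le a+k(d-a).
\end{equation}
For $k=1$ this has just been checked. Given $A_k$, view $S=T_{k+1}(A_k)$ as a subset of $\RR^d\times\RR^{kd}\times\RR^d$. Then $S_{12}=T_k(A_k)$ and $S_{13}=T_1(A_k)$, so
\[
D(S_{12})+D(S_{13})\le a+k(d-a)+d=a+b,
\]
where $b=a+(k+1)(d-a)$. Take a splitting $S=S'\cup S''$ from (S2), and put $A_{k+1}=A_k\setminus S'_1$. Since $D(S'_1)\le a$, finite stability gives the first bound in~\eqref{induction} for $k+1$. No point of $S'$ has its first component in $A_{k+1}$, so $T_{k+1}(A_{k+1})\subset S''$. This gives the second bound.

Suppose that $A_k$ contains a point $x$. Then $T_k(A_k)$ contains $\{x\}\times(E_{g_x})^k$, which is $kg_x$-large. By~\eqref{lower} and~\eqref{induction},
\[
k(d-s)\le D(T_k(A_k))\le a+k(d-a),
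\]
that is, $k(a-s)\le a$. Hence $A_k$ is empty for large $k$, and~\eqref{induction} gives $D(A)\le a$. Letting $a$ tend to $s$, we get $D(A)\le s$.

\textbf{3}. It remains to show that $D(A)\ge s$ whenever $A\subset\RR^d$ and $0\le s<\dim_\varphi A$. Consider
\[
B=\{y\in\RR^d:\varphi[\KS_y]\le d-s\}.
\]
The empty oracle shows that $\dim_\varphi B\le d-s$, so $D(B)\le d-s$ by step~2.

We claim that $A\times B$ is $dn$-large. Given $X$, choose $x\in A$ with $\varphi[\KS^X_x]>s$ and a $d$-profile $g\approx dn-\KS^X_x$. Then $\varphi[g]<d-s$. Since the upper bound in Lemma~\ref{profiles}(b) holds without an oracle, $E_g\subset B$. Take $y\in E_g$ with $\KS^{X,x}_y\gtrsim g$. By~\eqref{chain} we have $\KS^X_{\langle x,y\rangle}\gtrsim dn$, as claimed. Now (S1) gives
\[
d\le\dim_H(A\times B)\le D(A\times B)\le D(A)+d-s,
\]
and so $D(A)\ge s$.
\end{proof}

\begin{corollary}
A dimension obeys all valid inequalities if and only if it satisfies \textup{(S1)} and \textup{(S2)}. In this case it is countably stable, does not grow under Lipschitz maps, and is additive on products of nonempty sets.
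\end{corollary}

The splitting property is essential here and cannot be replaced by the product formula.

\begin{proposition}
There is a dimension that is additive on products of nonempty sets and does not grow under Lipschitz maps, but violates \textup{(S2)}.
\end{proposition}

\begin{proof}
Cut $\NN$ into rapidly growing intervals and distribute them among disjoint sets $t_1,t_2,\ldots$, giving infinitely many to each set, so that $\limsup f_{t_i}/n=1$ for all $i$. Choose ultrafilter limits $\varphi_i$ with $\varphi_i[f_{t_i}]=1$. For $j\ne i$ we have $f_{t_i}+f_{t_j}\le n$, so $\varphi_i[f_{t_j}]=0$.

Let $D(A)$ be the limit of $\dim_{\varphi_i}A$ along a fixed non-principal ultrafilter on the indices $i$. This limit preserves sums, maxima of two terms and non-strict inequalities. So $D$ is a dimension with the two stated properties. It vanishes on each of the sets $E_{f_{t_j}}\subset\RR$ and equals $1$ on their union. Thus $D$ is not countably stable, and by the corollary it violates (S2).
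\end{proof}

\section{Choice and measurable parts}\label{sec:measurable}

We return to the compact set $Z\subset\RR^3$ of Example~2. Call a splitting $Z=Z'\cup Z''$ \emph{good} if
\[
\dim_H((Z'_1)^k)\le k/2\quad\text{and}\quad\dim_H((Z'')^k)\le3k/2\qquad\text{for all }k\ge1.
\]
Good splittings exist by Corollary~\ref{classical}, and Borel ones do not exist by Proposition~\ref{borel}. We now consider parts that are \emph{universally measurable}, that is, measurable for the completion of every Borel probability measure.

By a \emph{diffuse measure} we mean a finitely additive function $\mm\colon2^{\NN}\to[0,1]$ that vanishes on finite sets and has $\mm(\NN)=1$. A \emph{medial limit} is a diffuse measure that is universally measurable as a function on $2^{\NN}$. Christensen and Mokobodzki showed that medial limits exist under the continuum hypothesis (see~\cite{meyer,larson}), and Larson~\cite{larson} showed that their non-existence is consistent with ZFC. We write DC for the axiom of dependent choice. All independence claims assume that ZF is consistent.

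\begin{theorem}\label{settheory}
\textup{(a)} In $\mathrm{ZF}+\mathrm{DC}$ the following statements are equivalent, and none of them is provable:
\begin{itemize}
\item[\textup{(i)}] there is a Shannon dimension;
\item[\textup{(ii)}] $Z$ has a good splitting;
\item[\textup{(iii)}] there is a diffuse measure.
\end{itemize}
\textup{(b)} In $\mathrm{ZFC}$ the following statements are equivalent, and they can be neither proved nor refuted:
\begin{itemize}
\item[\textup{(i)}] there is a Shannon dimension for which, in the splitting statements of all valid inequalities, the parts of every compact set can be chosen universally measurable;
\item[\textup{(ii)}] $Z$ has a good splitting into universally measurable parts;
\item[\textup{(iii)}] there is a medial limit.
\end{itemize}
\end{theorem}

\begin{proof}
We treat (a) and (b) together. The facts about complexity quoted in the introduction, Section~\ref{sec:examples}, and the proof of Theorem~\ref{direct} for a given $\varphi$ need no choice beyond DC. Theorem~\ref{converse} will not be used.

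\textbf{1}. For (i)$\Rightarrow$(ii), apply (S2) to $Z$ with $a=1/2$ and $b=3/2$, which is possible by~\eqref{zproj}. The resulting splitting is good by~\eqref{powers}.

\textbf{2}. For (iii)$\Rightarrow$(i), let $\varphi$ be integration with respect to a diffuse measure $\mm$. This is a generalized limit, so Theorem~\ref{direct} applies. We have
\[
\varphi[\KS^X_x]=\lim_{k\to\infty}\frac1k\sum_{i\ge1}\mm\bigl(\{n\ge1:\KS^X_x(n)/n\ge i/k\}\bigr).
\]
The set in braces is a Borel function of $x$, since $\KS^X_x(n)$ is constant on dyadic cubes of side $2^{-n}$. Preimages of universally measurable sets under Borel maps are universally measurable. So if $\mm$ is a medial limit, then the function $x\mapsto\varphi[\KS^X_x]$ is universally measurable, and so are the parts~\eqref{parts} of a compact set.

\textbf{3}. For (ii)$\Rightarrow$(iii), fix a good splitting. Let $K$ be the set of sequences $f/n-1/2$, where $f$ is a $1$-profile. Put such a sequence into $K'$ if $Z'$ is not $\nu_f$-null, and into $K''$ if $Z''$ is not $\nu_f$-null. Then $K=K'\cup K''$. Let $P'$ and $P''$ be the sets of nonempty finite sums of elements of $K'$ and $K''$ respectively, with repetitions allowed.

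Consider a sum $u=\sum_{i=1}^k(f_i/n-1/2)$. If its terms are in $K'$, then $(Z'_1)^k$ is $\sum_if_i$-large by~\eqref{notnull} and Lemma~\ref{large}. If they are in $K''$, then $(Z'')^k$ is $\sum_i(2n-f_i)$-large. Since the splitting is good, we conclude that
\begin{equation}\label{cones}
\liminf u\le0\ \text{ for }u\in P',\qquad\limsup u\ge0\ \text{ for }u\in P''.
\end{equation}

As before, let $V$ be the space of sequences $(f-g)/n$ for profiles $f,g$. It contains the constants. If $u\in V$, then $u/N\in K$ for every large integer $N$. Hence $V=P'\cup P''$. For $u\in V$ define
\[
\sigma(u)=\inf\{r\in\RR:u-r\in P'\},\qquad\tau(u)=\sup\{r\in\RR:u-r\in P''\}.
\]
The two sets in braces cover $\RR$. By~\eqref{cones}, the first is bounded below by $\liminf u$ and the second is bounded above by $\limsup u$. So both are nonempty, and
\[
\liminf u\le\sigma(u)\le\tau(u)\le\limsup u.
\]
Since $P'$ and $P''$ are closed under addition, $\sigma$ is subadditive and $\tau$ is superadditive. Therefore
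\[
0=\sigma(0)\le\sigma(u)+\sigma(-u)\le\tau(u)+\tau(-u)\le\tau(0)=0.
\]
This forces $\sigma=\tau$, so $\sigma$ is additive, and $\mm(t)=\sigma(f_t/n)$ is a diffuse measure. Note also that $\sigma\le0$ on $K'$ and $\sigma\ge0$ on $K''$.

\textbf{4}. Suppose in addition that $Z'$ is universally measurable. We show that $\mm$ is a medial limit. For $t\subset\NN$ and rational $r\in[0,1]$, consider the $1$-profile $f=(f_t+(1-r)n)/2$, and denote the measure $\nu_f$ by $\nu_{t,r}$. For this profile $\sigma(f/n-1/2)=(\mm(t)-r)/2$. So the set
\[
G_r=\{t:Z'\text{ is $\nu_{t,r}$-null}\}
\]
contains every $t$ with $\mm(t)>r$ and no $t$ with $\mm(t)<r$. Thus $\mm(t)=\sup\{r:t\in G_r\}$, and it suffices to show that each $G_r$ is universally measurable.

For fixed $r$, the number $\ell_j$ used to define $\nu_{t,r}$ depends only on $j$ and on whether $j\in t$. Hence $t\mapsto\nu_{t,r}(B)$ is a Borel function for every Borel set $B$. Given a Borel probability measure $\rho$ on $2^{\NN}$, form the measure $\nu=\int\nu_{t,r}\,d\rho(t)$ and choose Borel sets $B_0\subset Z'\subset B_1$ with $\nu(B_1\setminus B_0)=0$. Then $\nu_{t,r}(B_1\setminus B_0)=0$ for $\rho$-almost all $t$. So $G_r$ differs from the Borel set $\{t:\nu_{t,r}(B_0)=0\}$ by a $\rho$-null set. This completes the proof of both equivalences.

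\textbf{5}. The independence in (b) follows from the results quoted before the theorem. For (a), we recall the well-known reason why a diffuse measure $\mm$ cannot be Baire measurable. It is invariant under finite changes, so by the topological zero--one law it would be constant on a comeager set. Observation $(*)$ from the proof of Proposition~\ref{borel}, with $k=2$ and $k=3$, would make this constant equal to both $1/2$ and $1/3$. By Shelah's theorem~\cite{shelah}, it is consistent with $\mathrm{ZF}+\mathrm{DC}$ that all subsets of $2^{\NN}$ have the Baire property. In that case there is no diffuse measure.
\end{proof}

\subsubsection*{Discussion}

For the entropies of one fixed tuple, Shannon's inequalities do not imply the others. Theorem~\ref{converse} is consistent with this: to determine $D(A)$ we apply (S1) and (S2) to auxiliary sets in spaces of unbounded dimension, and we use the bounds $\dim_H\le D\le\dim_p$ for these sets. The theorem therefore gives no procedure for recognizing valid inequalities. It says that a dimension compatible with Shannon's inequalities must be computed from Kolmogorov complexity, and the only freedom is the way of averaging over scales.

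The auxiliary sets need not be Borel, so the proof uses the assumption $D\ge\dim_H$ for arbitrary sets. We do not know how to describe the solutions if this bound is required only for analytic sets, or if (S1) and (S2) are required only in spaces of bounded dimension.

\end{document}
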